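# Dynamic Graph Neural Network Inference with Optimal Level-Independent Update and Query Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained graph neural network is often served on a graph whose edges keep changing. For nonlinear propagation, the best known guarantee spends $O(1/\epsilon)$ amortized time per edge update to keep the error below $\epsilon$. This paper determines the whole trade-off between the update cost $U$ and the query cost $Q$. For Lipschitz message-passing networks with mean aggregation on undirected graphs, it is $U^2Q=\tilde\Theta(\epsilon^{-2})$ at every fixed depth $K\ge2$. In particular, updates and queries can both be handled with $\tilde O(\epsilon^{-2/3})$ operations. The lower bound is unconditional for algorithms that access the layers through values and derivatives. For smooth layers, we attain the exponent $2/3$ with worst-case update cost and polynomial dependence on $K$. The algorithms adapt estimators that give level-independent rates in multi-level compositional optimization.

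## 1 Introduction

Recommendation and fraud-detection systems ask for the embedding of a node while edges are being inserted and deleted. We study this task for a fixed $K$-level network on an undirected graph. Let $N(v)$ consist of $v$ and its neighbors, and let $d_v=|N(v)|$. Starting from features $h_v^{(0)}=x_v$, the network computes

$$g^{(k)}_{vw}=\psi_k\big(h^{(k-1)}_v,h^{(k-1)}_w\big),\qquad h^{(k)}_v=\phi_k\Big(\frac1{d_v}\sum_{w\in N(v)}g^{(k)}_{vw}\Big).\tag{1}$$

An *update* inserts or deletes one edge. A *query* names a node $v$, and its answer must be within $\epsilon$ of $h_v^{(K)}$ with probability at least $2/3$.

An *operation* is an evaluation of $\phi_k$ or $\psi_k$, a Jacobian–vector product, a vector arithmetic step, a dictionary access, or a draw of a uniform neighbor. An algorithm has *cost* $(U,Q)$, where $U,Q\ge1$, if it handles $T$ updates and $q$ queries in at most $U(n+m+T)+Qq$ expected operations, preprocessing included. Here $n$ and $m$ count the nodes and the initial edges.

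Existing methods put nearly all of their work on one side. Exact incremental inference may touch the entire $K$-hop neighborhood of an updated edge. Banihashem et al. (2026) asked whether nonlinear representations can be maintained efficiently, and obtained amortized update time $O(1/\epsilon)$ for a degree-normalized error $\epsilon$. Neighbor sampling needs no maintenance, but its standard analysis gives query cost $\tilde O(\epsilon^{-2K})$ (Sato et al., 2022). This leaves three questions: *1) can updates and queries both cost less than $1/\epsilon$, 2) must the exponent deteriorate with $K$, and 3) what is the best trade-off?*

We answer them by viewing Eq. (1) as a multi-level composition of expectations and borrowing the design of Gao (2024). That design tracks the value of every level and corrects it by the difference of one sample evaluated at two inputs. It does not track the individual Jacobians, but samples their product.

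Our contributions are as follows. 1) For Lipschitz layers, including ReLU layers, we obtain $U=O(1/\delta)$ and $Q=\tilde O(\delta^2/\epsilon^2)$ for every $\delta\in[\epsilon,1]$ and fixed $K$, independently of the graph size. A randomized variant makes the update bound hold in the worst case, up to logarithms. 2) For smooth layers and small $\epsilon$, both costs are $\tilde O(K^2\epsilon^{-2/3})$. 3) We prove $U^2Q=\Omega(\epsilon^{-2})$ already for $K=2$. Hence further levels do not change the optimal exponents.

## 2 Related Work

### 2.1 Dynamic Graph Propagation

Local push methods (Andersen et al., 2006) were made dynamic by Zhang et al. (2016), and Zheng et al. (2022) applied them to networks with linear propagation. The closest work is Banihashem et al. (2026), which keeps an approximate solution of a nonlinear propagation at all nodes. Our deterministic tracker is a push method, and we do not claim its $1/\delta$ rate as new. Incremental inference systems (Naman et al., 2026; Wang et al., 2026) forward embedding differences through the affected neighborhood, whose size can grow exponentially with $K$.

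### 2.2 Neighbor Sampling and Nested Expectations

Chen et al. (2018) used stored activations as control variates for neighbor sampling. For linear problems, combining a coarse push with random walks is the bidirectional method of Lofgren et al. (2016). That combination also yields the exponent $2/3$ for static linear systems (Kwok et al., 2025).

Our first query procedure uses the multilevel Monte Carlo telescope (Giles, 2008) recursively, as do multilevel Picard schemes (E et al., 2019) and the nested-expectation estimator of Syed and Wang (2023). The last work essentially gives the endpoint $Q\approx\epsilon^{-2}$ of our curve. To our knowledge, the interior of the curve for nonlinear networks and the matching lower bound are new.

### 2.3 Multi-Level Compositional Optimization

The same-sample correction comes from STORM (Cutkosky and Orabona, 2019), and Chen et al. (2020) applied it to inner function values. Gao (2024) combined it with a level-weighted potential and a sampled Jacobian product to obtain level-independent decentralized rates. As in that work, *level-independent* means that $K$ does not affect the power of $\epsilon$.

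## 3 Dynamic Multi-Level Graph Inference

All vector norms are Euclidean.

**Assumption 1.** Each $\phi_k$ is 1-Lipschitz and $\|\psi_k\|\le1$. For some known $a_k,b_k\ge0$ with $a_k+b_k=1$,
$$\|\psi_k(y_1,y_2)-\psi_k(y_1',y_2')\|\le a_k\|y_1-y_1'\|+b_k\|y_2-y_2'\|.$$
The feature $x_v$ is fixed, or depends on $d_v$ with $\|x_v(d)-x_v(d')\|\le 2|d-d'|/\max\{d,d'\}$.

A network with Lipschitz layers and bounded messages takes this form after each level is rescaled. Rescaling multiplies $1/\epsilon$ by a constant of the network, which can be exponential in $K$ when the layers expand distances.

A *state* stores a vector $\mu^{(k)}_{vw}$ for every level $k$ and *arc* $(v,w)$, $w\in N(v)$. It also stores their means $s_v^{(k)}$ over $w$. Write $u_v^{(k)}=\phi_k(s_v^{(k)})$ and $u_v^{(0)}=x_v$. The state is *$\delta$-accurate* if $\|\mu^{(k)}_{vw}-g^{(k)}_{vw}\|\le\delta$ for all levels and arcs. This implies $\|u_v^{(k)}-h_v^{(k)}\|\le\delta$. One forward pass gives an exact initial state.

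### 3.1 Tracking the Messages under Edge Updates

Whenever a message is re-evaluated, we correct its mean by an increment:
$$s_v^{(k)}\leftarrow s_v^{(k)}+\big(\mu^{(k),\mathrm{new}}_{vw}-\mu^{(k),\mathrm{old}}_{vw}\big)/d_v .\tag{2}$$

> **Algorithm 1 (lazy tracker).** Keep published values $z_v^{(k)}$ for $0\le k<K$, initially exact, and keep $\mu^{(k)}_{vw}=\psi_k(z_v^{(k-1)},z_w^{(k-1)})$. On an update:
> 1. Insert or delete the two arcs at every level. Adjust the means and features of the endpoints.
> 2. For $k=0,\dots,K-1$, examine each $v$ whose $u_v^{(k)}$ may have changed. If $\|u_v^{(k)}-z_v^{(k)}\|>\delta/K$, *publish*: set $z_v^{(k)}=u_v^{(k)}$ and re-evaluate the level-$(k+1)$ messages involving $v$.

The threshold is $\delta/K$ because unpublished changes add up over the levels. Our second tracker avoids this loss. It uses random walks to find the messages whose *true* value may have moved.

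> **Algorithm 2 (walk repair).** The input is a state for $G$, a new graph $G'$ and an integer $R$. Let $c_v$ count the edges at $v$ on which the two graphs differ.
> 1. Start $Rc_v$ independent walks at $(v,k)$ for every $v$ and $0\le k<K$.
> 2. A walk at $(v,k-1)$ draws $w$ uniformly from $N'(v)$, the neighborhood in $G'$. With probability $a_k$, it marks $(v,w)$ at level $k$ and moves to $(v,k)$. Otherwise it marks $(w,v)$ at level $k$ and moves to $(w,k)$. It stops at level $K$.
> 3. Drop the deleted arcs, and mark the new arcs at every level.
> 4. For $k=1,\dots,K$, set $\mu^{(k)}_{vw}=\psi_k(u_v^{(k-1)},u_w^{(k-1)})$ on the marked arcs and adjust the means.

The *walk tracker* runs these repairs in the background on batches of every dyadic size, in the spirit of Overmars and van Leeuwen (1981). Appendix A.2 gives the schedule.

### 3.2 Queries with Same-Sample Increments

**Challenges.** A query must reduce the error from $\delta$ to $\epsilon$. Sampling $(\delta/\epsilon)^2$ neighbors does this for one level. However, the errors of those neighbors pass through a nonlinearity and need not average out. Refining each of them to accuracy $\epsilon$ costs up to $(\delta/\epsilon)^{2K}$. Balancing this against $1/\delta$ gives the exponent $2K/(2K+1)$, which tends to one. **Can a query repair all levels at the polynomial cost of one?**

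We use the same-sample difference again, now between a coarse and a fine estimate of the input. Fine differences are expensive but small, so few of them are needed.

> **Algorithm 3.** Fix an integer $M$. All calls use fresh randomness.
> 1. $\mathrm{Est}(0,v,l)$ returns $x_v$, and $\mathrm{Msg}(k,v,w,0)$ returns $\mu^{(k)}_{vw}$.
> 2. For $l\ge1$, $\mathrm{Msg}(k,v,w,l)$ returns $\psi_k\big(\mathrm{Est}(k-1,v,l),\mathrm{Est}(k-1,w,l)\big)$.
> 3. For $k,l\ge1$, $\mathrm{Est}(k,v,l)$ returns $\phi_k\big(s_v^{(k)}+\sum_{j=1}^lY_j\big)$. Here $Y_j$ is the average, over $M4^{l-j}$ independent uniform draws $w\in N(v)$, of $\mathrm{Msg}(k,v,w,j)-\mathrm{Msg}(k,v,w,j-1)$.

### 3.3 Queries with a Sampled Jacobian Product

For smooth layers, single paths can replace the branching recursion. Below, $D_1\psi_k$ and $D_2\psi_k$ are the partial Jacobians at $(u_v^{(k-1)},u_w^{(k-1)})$.

> **Algorithm 4.** Set $Z(0,v)=0$. To sample $Z(k,v)$:
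> 1. Draw $w$ uniformly from $N(v)$.
> 2. With probability $a_k$, set $(v',B)=(v,D_1\psi_k/a_k)$. Otherwise set $(v',B)=(w,D_2\psi_k/b_k)$.
> 3. Return $D\phi_k(s_v^{(k)})\big[\psi_k(u_v^{(k-1)},u_w^{(k-1)})-\mu_{vw}^{(k)}+B\,Z(k-1,v')\big]$.
>
> Answer a query with $u_v^{(K)}$ plus the average of $S$ independent copies of $Z(K,v)$.

**Novelty.** Bidirectional estimators rest on an exact linear identity for the residual, which Eq. (1) lacks. At the balanced accuracy $\delta=\epsilon^{2/3}$, however, linearizing at the tracked values loses only $O(\delta^2)=o(\epsilon)$ per level. No Jacobian is stored or maintained.

## 4 Complexity Analysis

Assumption 1 holds throughout, and $\epsilon\in(0,1)$. Only Theorem 3 and Corollary 2 need the next assumption.

**Assumption 2.** The Jacobians of all $\phi_k$ and $\psi_k$ are $\beta$-Lipschitz in operator norm.

**Theorem 1.** *Let $\delta\in(0,1]$. After $O(K(n+m))$ preprocessing operations, the following hold even for adaptively chosen updates.*

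*(i) Algorithm 1 keeps a $\delta$-accurate state with $O(K^3/\delta)$ amortized operations per update.*

*(ii) Given $T\ge2$, the walk tracker uses $O\big(K^2\delta^{-1}\log^2T\,\log(KnT)\big)$ operations per update in the worst case. With probability at least $11/12$, its state is $\delta$-accurate after every one of the $T$ updates.*

**Theorem 2.** *Let the state be $\delta$-accurate with $\delta\in[\epsilon,1]$. Set $L=\lceil\log_2(4\delta/\epsilon)\rceil$ and $M=9KL$. Then $\mathrm{Est}(K,v,L)$ has mean squared error at most $\epsilon^2/4$ and uses $O\big((36KL^2)^K\delta^2/\epsilon^2\big)$ operations.*

By Markov's inequality, such an answer is within $\epsilon$ with probability at least $3/4$. Since $\frac{11}{12}\cdot\frac34>\frac23$, either tracker can be used.

**Corollary 1.** *For fixed $K$ and any $\delta\in[\epsilon,1]$, Algorithms 1 and 3 achieve $U=O(1/\delta)$ and $Q=\tilde O(\delta^2/\epsilon^2)$. For $\delta=\epsilon^{2/3}$, both costs are $\tilde O(\epsilon^{-2/3})$.*

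**Remark 1.** These costs do not depend on $n$ or on the degrees. The depth does not affect the power of $\epsilon$, but it does affect the power of the logarithm. Smoothness removes the latter dependence.

**Theorem 3.** *Suppose Assumption 2 holds and the state is $\delta$-accurate, with $\delta\ge\epsilon$ and $6K\beta\delta^2\le\epsilon$. With $S=\lceil128K\delta^2/\epsilon^2\rceil$, Algorithm 4 has mean squared error at most $\epsilon^2/4$ and uses $O(K^2\delta^2/\epsilon^2)$ operations.*

**Corollary 2.** *Under Assumption 2, the worst-case costs*
$$U=\tilde O\big(K^2\epsilon^{-2/3}+K^{5/2}\sqrt{\beta/\epsilon}\big),\qquad Q=O(K^2\epsilon^{-2/3})$$
*are achievable, where $\tilde O$ hides only the logarithms in Theorem 1(ii).*

**Remark 2.** To obtain this, run the walk tracker with $\delta=\min\{\epsilon^{2/3},\sqrt{\epsilon/(6K\beta)}\}$. Use Algorithm 4 if $\delta\ge\epsilon$, and otherwise return $u_v^{(K)}$.

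For the lower bound, an algorithm knows the graph and the features, and learns the layers through a *local oracle*. A call at a point returns the germ of the map at that point, and hence its value and any derivatives that exist. Only oracle calls are charged.

**Theorem 4.** *There is a universal $c>0$ such that, for every $K\ge2$, any randomized algorithm that is correct with cost $(U,Q)$ on all instances satisfying Assumption 1 has*
$$U^2Q\ge c\,\epsilon^{-2}.$$
*This holds for instances with $O(\epsilon^{-2})$ nodes and width $O(\log(1/\epsilon))$, even if the sequence of updates and queries is announced in advance.*

**Remark 3.** Corollary 1 is therefore optimal along the whole curve, up to logarithms. In this model, update cost $\Omega(1/\epsilon)$ is necessary if queries are lookups. If updates and queries are charged equally, the optimal exponent is $2/3$.

**Discussions.** A publication changes about $2d_v$ messages, so increments could in principle multiply from level to level. Because the graph is undirected, their degree-weighted total does not grow. Following the level-weighted analysis of Gao (2024), we use the potential
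$$\mathcal H=\sum_{k=0}^{K-1}(K-k)\sum_vd_v\,\|u_v^{(k)}-z_v^{(k)}\|.\tag{3}$$

The lower bound rests on a $\sqrt d$ effect familiar from distributed counting (Huang et al., 2012). If $d$ messages each move by $\pm\epsilon\sqrt d$ with random signs, their mean moves by about $\epsilon$. A constant fraction of them must then be read. One edge update can cause such a move in about $1/(\epsilon\sqrt d)$ messages.

## 5 Applications

**Mean and attention layers.** Eq. (1) contains GraphSAGE with mean aggregation. It also contains attention with bounded Lipschitz scores: $\psi_k$ outputs the weighted value and the weight, and $\phi_k$ takes their ratio. With bounded features, clipping outside the reachable set gives global bounds without changing the embeddings.

**Graph convolution.** Consider $H_v^{(k)}=\mathrm{ReLU}\big(W_k\sum_{w\in N(v)}H_w^{(k-1)}/\sqrt{d_vd_w}\big)$ with $\|H_v^{(0)}\|\le1$. The vectors $h_v^{(k)}=H_v^{(k)}/\sqrt{d_v}$ obey Eq. (1), and their inputs satisfy the feature condition in Assumption 1. Corollary 1 thus gives the degree-normalized error $\epsilon\sqrt{d_v}$ for $H_v^{(K)}$.

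**Equilibrium models.** Our upper bounds allow the maps to depend on fixed node attributes. Suppose a layer satisfies Assumptions 1 and 2 and contracts the largest nodewise distance by a factor $\rho<1$. Its fixed point is then approximated by $K=O(\log(2/\epsilon)/(1-\rho))$ levels, and Corollary 2 applies.

## 6 Conclusion

Dynamic inference for Eq. (1) has the trade-off $U^2Q=\tilde\Theta(\epsilon^{-2})$ at every fixed depth of at least two. The lower bound concerns oracle access to Lipschitz layers, so it does not exclude faster algorithms for smooth or explicitly given layers. We do not claim that the dependence on $K$ is optimal, and we report no experiments.

## A Appendix

### A.1 Terminologies

For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\mathrm{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Primes denote quantities on the new graph $G'$. The graph after $t$ updates is $G_t$.

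### A.2 Proof of Theorem 1

**Lemma 1.** *Let $N,N'$ be nonempty finite sets with $|N\triangle N'|\le c$, and let $\|f\|\le1$. The means of $f$ over $N$ and $N'$ differ by at most $2c/\max\{|N|,|N'|\}$.*

*Proof.* The two uniform distributions have total variation distance $1-|N\cap N'|/\max\{|N|,|N'|\}$, which is at most $c/\max\{|N|,|N'|\}$. The means differ by at most twice this distance. ∎

*Proof of Theorem 1(i).* Let $\theta=\delta/K$, and call $\|u_v^{(k)}-z_v^{(k)}\|$ a residual. A publication at level $k$ can raise residuals only at level $k+1$. Hence all residuals are at most $\theta$ once an update has been processed.

At that time $\|z_v^{(0)}-h_v^{(0)}\|\le\theta$. Suppose all published values at level $k-1$ have error at most $k\theta$. By Assumption 1, so do all $\mu_{vw}^{(k)}$ and $u_v^{(k)}$. The published values at level $k$ then have error at most $(k+1)\theta$. By induction, the state is $\delta$-accurate.

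For the cost, the potential (3) is nonnegative and starts at zero. In Step 1, the degree of an endpoint changes from $d$ to $d'=d\pm1$. By Lemma 1 and the feature condition, each of its values $u_v^{(k)}$ moves by at most $2/d'$. A residual $r\le1$ therefore becomes $r'$ with
$$d'r'\le d'r+2\le dr+3.$$
Summing over the two endpoints and all levels, Step 1 raises $\mathcal H$ by at most $3K(K+1)$.

Now let $v$ publish at level $k$ with residual $r>\theta$. The inner sum in (3) at level $k$ falls by $d_vr$. The changes of the level-$(k+1)$ messages have total norm at most $d_va_{k+1}r+d_vb_{k+1}r=d_vr$. By Eq. (2) and the Lipschitz bound on $\phi_{k+1}$, the inner sum at level $k+1$, if present, rises by at most $d_vr$. Its weight is smaller by one, so $\mathcal H$ falls by at least $d_v\theta$.

The publication costs $O(d_v)$ operations, including the examination of its receivers. Thus $T$ updates cost $O(TK+TK^2/\theta)=O(TK^3/\delta)$. ∎

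**Lemma 2.** *Suppose $G$ and $G'$ differ in at most $p\ge1$ edges, and the state for $G$ is $E$-accurate. Algorithm 2 uses $O(pK^2R)$ operations. For any $\gamma>0$, its output is $(E+\gamma)$-accurate for $G'$ with probability at least $1-Kn^2e^{-R\gamma/2}$.*

*Proof.* There are at most $2pKR$ walks, each of length at most $K$. This gives the cost.

On $G'$, define $\Delta_v^{(0)}=2c_v/d_v'$ and
$$\Delta^{(k)}_{vw}=a_k\Delta_v^{(k-1)}+b_k\Delta_w^{(k-1)},\qquad \Delta_v^{(k)}=\frac1{d_v'}\Big(2c_v+\sum_{w\in N'(v)}\Delta_{vw}^{(k)}\Big).$$
We claim that $\|h_v'^{(k)}-h_v^{(k)}\|\le\Delta_v^{(k)}$. For $k=0$, this is the feature condition. If it holds at level $k-1$, then every arc of $G'$ satisfies
$$\big\|g_{vw}'^{(k)}-\psi_k(h_v^{(k-1)},h_w^{(k-1)})\big\|\le\Delta_{vw}^{(k)}.\tag{4}$$
Average (4) over $N'(v)$, and apply Lemma 1 to $w\mapsto\psi_k(h_v^{(k-1)},h_w^{(k-1)})$. This proves the claim at level $k$.

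Next, the expected number of walks at $(v,k)$ is $\frac R2d_v'\Delta_v^{(k)}$ for $k<K$. This is immediate for $k=0$. Assume it at level $k-1$. The arc $(v,w)$ is marked by a walk at $v$ with probability $a_k/d_v'$, and by a walk at $w$ with probability $b_k/d_w'$. It therefore receives $\frac R2\Delta_{vw}^{(k)}$ marks in expectation. Summing over $w$ and adding the $Rc_v$ new walks completes the induction.

The walks are independent, and each marks a given arc at a given level at most once. So that arc stays unmarked with probability at most $\exp(-R\Delta_{vw}^{(k)}/2)$. By a union bound, all arcs with $\Delta_{vw}^{(k)}>\gamma$ are marked with the stated probability.

Work on this event. An unmarked arc belongs to both graphs, so (4) bounds its error by $E+\gamma$. A marked arc at level 1 is exact. A marked arc at level $k>1$ has error at most the largest message error at level $k-1$, by Assumption 1. Induction on $k$ finishes the proof. ∎

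*Proof of Theorem 1(ii).* Set
$$J=\lfloor\log_2T\rfloor,\qquad \gamma=\frac{\delta}{J+1},\qquad R=\Big\lceil\frac2\gamma\ln(24KTn^2)\Big\rceil .$$
For each $0\le j\le J$ and each positive multiple $t\le T$ of $2^j$, we build a state for $G_t$, called version $(j,t)$. Let $t^-=2^{j+1}(\lfloor t/2^{j+1}\rfloor-1)$. The *parent* of $(j,t)$ is version $(j+1,t^-)$ if $t^->0$, and the exact initial state otherwise.

Version $(j,t)$ is obtained by applying Algorithm 2 to its parent. The work is divided equally among updates $t,\dots,t+2^j-1$. The parent is ready in time because $t^-+2^{j+1}\le t$. Queries after update $t$ use version $(0,t)$, which is completed during that update.

States and adjacency sets are kept in balanced search trees with subtree sizes, modified by path copying. A version thus shares its unchanged entries with its parent. Each access or neighbor draw takes $O(\log(Kn))$ time.

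The graphs of a version and its parent differ in fewer than $2^{j+2}$ edges. At most one build is active for each $j$. By Lemma 2, every update costs $O((J+1)K^2R)$ operations, as claimed.

Both graphs are fixed before a repair draws its walks, so Lemma 2 applies conditionally on the past. There are at most $2T$ repairs, and each fails with probability at most $1/(24T)$. If none fails, version $(0,t)$ is $\delta$-accurate, because at most $J+1$ repairs separate it from the exact state. ∎

### A.3 Proof of Theorem 2

**Lemma 3.** *Let $\kappa_k=(1+1/K)^{k/2}$. For all $v$, $0\le k\le K$ and $1\le l\le L$,*
$$\|\mathrm{Est}(k,v,l)-h_v^{(k)}\|_{L^2}\le \kappa_k\delta2^{-l}.$$

*Proof.* The error is zero for $k=0$. Assume the bound at level $k-1$. Then, for $0\le j\le L$,
$$\|\mathrm{Msg}(k,v,w,j)-g_{vw}^{(k)}\|_{L^2}\le \kappa_{k-1}\delta2^{-j}.\tag{5}$$
For $j=0$, this is the accuracy of the state. For $j\ge1$, it follows from Assumption 1 and Minkowski's inequality.

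Let $\hat s=s_v^{(k)}+\sum_{j=1}^lY_j$. Since $s_v^{(k)}$ is exactly the mean of the stored messages, the expectations telescope:
$$\mathbb E\hat s=\frac1{d_v}\sum_{w\in N(v)}\mathbb E\,\mathrm{Msg}(k,v,w,l).$$
By (5), $\mathbb E\hat s$ is within $\kappa_{k-1}\delta2^{-l}$ of the true mean message.

The two terms of a difference in $Y_j$ use the same $w$, so they estimate the same $g_{vw}^{(k)}$. By (5), the difference has $L^2$ norm at most $3\kappa_{k-1}\delta2^{-j}$. Independence gives
$$\mathrm{Var}\,\hat s\le\sum_{j=1}^l\frac{9\kappa_{k-1}^2\delta^24^{-j}}{M4^{l-j}}\le\frac{\kappa_{k-1}^2\delta^24^{-l}}K .$$
Adding the squared bias gives $\kappa_k^2\delta^24^{-l}$. Applying $\phi_k$ does not increase the error. ∎

*Proof of Theorem 2.* By Lemma 3, the $L^2$ error is at most $\sqrt e\,\delta2^{-L}\le\epsilon/2$.

Let $W_k(l)$ count the calls generated by $\mathrm{Est}(k,v,l)$, including itself. Put $W_k(0)=0$. For $l\ge1$, we have $W_0(l)=1$ and
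$$W_k(l)\le1+\sum_{j=1}^lM4^{l-j}\big(2+2W_{k-1}(j)+2W_{k-1}(j-1)\big).$$
If $W_{k-1}(j)\le C4^j$ for all $j\le L$, with $C\ge1$, the bracket is at most $3C4^j$. Then $W_k(l)\le4MLC\,4^l$. Hence $W_K(L)\le(36KL^2)^K4^L$. Finally, $4^L\le64\delta^2/\epsilon^2$, and each call accounts for $O(1)$ operations. ∎

### A.4 Proof of Theorem 3

*Proof.* Put $e_v^{(k)}=h_v^{(k)}-u_v^{(k)}$, so that $e_v^{(0)}=0$ and $\|e_v^{(k)}\|\le\delta$. For a family of vectors $y=(y_v)$, define
$$(\mathcal T_ky)_v=D\phi_k(s_v^{(k)})\,\frac1{d_v}\sum_{w\in N(v)}\Big[\psi_k(u_v^{(k-1)},u_w^{(k-1)})-\mu_{vw}^{(k)}+D_1\psi_k\,y_v+D_2\psi_k\,y_w\Big].$$
Assumption 1 gives $\|D\phi_k\|\le1$, $\|D_1\psi_k\|\le a_k$ and $\|D_2\psi_k\|\le b_k$. So $\mathcal T_k$ is nonexpansive in the norm $\max_v\|y_v\|$. By construction, $\mathbb EZ(k,\cdot)=\mathcal T_k\,\mathbb EZ(k-1,\cdot)$.

We first bound the bias. Expand $\psi_k$ at the tracked values. Its argument moves by at most $\sqrt2\delta$, so the remainder is at most $\beta\delta^2$. Expand $\phi_k$ at $s_v^{(k)}$. Its argument moves by at most $\delta$, so the remainder is at most $\beta\delta^2/2$. Therefore
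$$\|e_v^{(k)}-(\mathcal T_ke^{(k-1)})_v\|\le\tfrac32\beta\delta^2 .$$
By induction,
$$\|\mathbb EZ(k,v)-e_v^{(k)}\|\le\tfrac32k\beta\delta^2\le\epsilon/4 .$$
In particular, $\|\mathbb EZ(k,v)\|\le2\delta$.

For the variance, condition on $w$ and on the choice in Step 2. Since $\|B\|\le1$, the conditional variance of $Z(k,v)$ is at most $\max_{v'}\mathrm{Var}Z(k-1,v')$. Both $\psi_k(u_v^{(k-1)},u_w^{(k-1)})$ and $\mu_{vw}^{(k)}$ are within $\delta$ of $g_{vw}^{(k)}$. So the conditional mean has norm at most $4\delta$. The law of total variance and induction give $\mathrm{Var}Z(K,v)\le16K\delta^2$.

The mean squared error of the answer is thus at most $\epsilon^2/16+16K\delta^2/S\le\epsilon^2/4$. Each of the $S$ samples takes $O(K)$ operations. ∎

### A.5 Proof of Theorem 4

Set $d=\lceil200Q\rceil$ and $P=\lfloor1/(1000\epsilon\sqrt d)\rfloor$, so that $200\le d\le201Q$. If $P<4$, then $d>(4000\epsilon)^{-2}$, and the theorem follows from $U\ge1$. Otherwise put $D=P-2$, which satisfies $D\ge1/(4000\epsilon\sqrt d)$.

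**The sequence.** The graph has $d$ hubs, $D$ receivers and $D$ keys. Initially every hub is adjacent to every receiver, and the keys are isolated. In round $i=1,\dots,D$, we join key $i$ to all hubs, query every receiver, and delete the new edges. Then
$$n+m+T=(d+2D)+dD+2dD\le6dD,\qquad q=D^2 .$$
While queries are made, $d_w=P$ for a hub $w$, and $d_v=d+1$ for a receiver $v$.

**The network.** Choose features in the unit ball of $\mathbb R^{\lceil\log_2n\rceil}$ with pairwise distances at least $1/2$. They exist by the volume bound for a maximal separated set. Let $\phi_1$ and $\phi_2$ be identities. Let $\psi_1(y_1,y_2)$ be the projection of $(y_1,y_2)/2$ onto the unit ball. Then
$$h_v^{(1)}=\frac12\Big(x_v,\ \frac1{d_v}\sum_{w\in N(v)}x_w\Big).$$

For a receiver $v$ and a hub $w$, let $y_{vwi}=(h_v^{(1)},h_w^{(1)})$ during the queries of round $i$. Put $r=1/(12P)$. Points with different pairs $(v,w)$ are at least $1/4$ apart. Points that differ only in $i$ are at least $1/(4P)$ apart. Hence all of these points are at least $3r$ apart.

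Draw independent uniform signs $\sigma_{vwi}$, and define
$$\psi_2(y)=\frac12\sum_{v,w,i}\sigma_{vwi}\max\{0,\ r-\|y-y_{vwi}\|\}.$$
The bumps have disjoint supports, so $\psi_2$ is $\frac12$-Lipschitz. Assumption 1 holds with $a_k=b_k=\frac12$. For $K>2$, append levels in which $\phi_k$ is the identity and $\psi_k$ clips its first argument to $[-1,1]$. These levels leave the output unchanged.

For a receiver $v$, the point $(h_v^{(1)},h_v^{(1)})$ is at least $1/4$ from every center, so its message to itself vanishes. Its embedding in round $i$ is therefore
$$h_v^{(K)}=\frac r{2(d+1)}\sum_w\sigma_{vwi}.\tag{6}$$

Give the algorithm everything except the signs. An oracle answer depends on at most one sign, namely the one whose closed ball contains the requested point. We reveal that sign. Conditionally on the algorithm's history, the unrevealed signs remain independent and uniform.

**Lemma 4.** *By the time the query to $v$ in round $i$ is answered, at least $d/5$ of the signs $(\sigma_{vwi})_w$ have been revealed in expectation.*

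*Proof.* By Eq. (6), a correct answer determines $\sum_w\sigma_{vwi}$ to within
$$2(d+1)\epsilon/r=24(d+1)P\epsilon\le0.048\sqrt d .$$
This allows at most $0.048\sqrt d+1$ values of a given parity.

Condition on a history in which $\ell\ge d/2$ of these signs are unrevealed. Their sum takes any one value with probability at most $\binom{\ell}{\lfloor \ell/2\rfloor}2^{-\ell}\le \ell^{-1/2}$. The answer is then correct with probability at most
$$(0.048\sqrt d+1)\sqrt{2/d}<\tfrac15 .$$
The overall success probability is at least $2/3$. So more than $d/2$ signs are revealed with probability at least $\frac23-\frac15>\frac25$. ∎

*Proof of Theorem 4.* The $D^2$ queries concern disjoint sets of signs, and each oracle call reveals at most one sign. The cost guarantee holds for every choice of signs, and hence on average. Lemma 4 gives
$$6dD\,U+D^2Q\ge dD^2/5 .$$
Since $Q\le d/200$, it follows that
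$$U\ge \frac D{36}\ge\frac1{144000\,\epsilon\sqrt{201Q}} .$$
Squaring proves the bound. Finally, $P\ge4$ implies $d=O(\epsilon^{-2})$, and $D=O(\epsilon^{-1})$. The instance therefore has the stated size and width. ∎
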